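# The Exact Minimax Risk of Reasoning Shortcuts in Abductive and Neural-Symbolic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-symbolic learning (NeSy) and abductive learning (ABL) train a perception model through a knowledge base, and may reach correct labels with wrong concepts. Yang et al. (2024) identified three factors that govern this harm: the knowledge base, the sample size and the hypothesis space. We determine their joint effect exactly in the large-sample limit. Suppose that the hypothesis space can label the instances of $N$ examples in at most $e^{rN}$ ways. For every finite knowledge base and every concept distribution, known or unknown, the worst-case minimax concept risk converges, for all but countably many $r$, to an information-theoretic function $\Phi(r)$ defined from a single example. No identifiability assumption is needed. The formula gives the exact value of a logical label in units of concept labels, and a closed form for all knowledge bases over uniform Boolean concepts. It also shows that a knowledge base with no shortcut in the usual sense can have unavoidable shortcuts below a critical sample size, where the optimal error jumps. Finally, we determine the worst-case error of consistency-based training, which can require exponentially more data than the optimal learner.

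## 1. Introduction

NeSy systems such as DeepProbLog (Manhaeve et al., 2018) and ABL systems (Zhou, 2019) map raw inputs to symbolic concepts and derive a label from them by reasoning. Only the label is supervised. The learned concepts may therefore have the wrong meaning, a failure called a *reasoning shortcut* (Marconato et al., 2023).

Yang et al. (2024) asked how large this harm is. They introduced a complexity $D_{KB}$ of the knowledge base. Under label smoothing or pre-training assumptions, they bounded a shortcut risk by a sum of terms for the knowledge base, the sample size and the hypothesis space. Their bound need not vanish even when the concepts are learnable. Other analyses give conditions under which the concepts can be recovered (Wang et al., 2023; Tao et al., 2024; He & Li, 2025). None of them determines how much concept risk is unavoidable with a given amount of data.

This paper determines that quantity. We measure the information in a knowledge base by a number $\Gamma$, which can only decrease when the concepts are seen through a noisy channel. Informally, the main theorem says:

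> In the worst case, $N$ examples and $e^{rN}$ hypotheses are exactly as good as infinitely many examples whose concepts are seen through an unknown channel that destroys at most $r$ nats of $\Gamma$.

The channel causes harm in two ways. It blurs concepts, and it can hide the evidence that distinguishes the intended grounding from a relabeled one. The second effect can be large even if the knowledge base has no symmetry.

The contributions are as follows. (i). We give the exact limiting minimax risk for all finite knowledge bases, with and without a vanishing fraction of concept labels. (ii). We evaluate it, obtaining sharp bounds in terms of $D_{KB}$, a learnability criterion with its exact constant, and a discontinuous transition. (iii). We give the exact worst-case error of hypotheses that fit the knowledge base, and separate it exponentially from the optimum.

## 2. Problem Setting and Preliminary

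### 2.1. Problem Setting

Let $\mathcal Z$ be a set of $L\ge2$ symbols and $\mathcal Y$ a finite label set. An example has $m$ instances $\mathbf x=(x_1,\dots,x_m)$ with concepts $\mathbf z\in\mathcal Z^m$. There are $C=L^m$ concept vectors.

A *task law* is a distribution $P$ of $(\mathbf Z,Y)$ supported on pairs with $\mathbf z,\mathrm{KB}\models y$. Its average concept marginal is $\pi(a)=\frac1m\sum_iP(Z_i=a)$. The learner knows a closed set $\mathcal P$ of task laws that contains $P$. For instance, $\mathcal P$ may be $\{P\}$ or the set of all laws allowed by the knowledge base. Concepts may be dependent, and the label may be random or constant. When the label is determined by the concepts, we write $y=\sigma(\mathbf z)$.

A *hypothesis space* is a possibly infinite set $\mathcal F$ of maps $\mathcal X\to\mathcal Z$. We take $\mathcal X$ countable to avoid measurability questions. The growth function $\Pi_{\mathcal F}(s)$ is the largest number of restrictions of $\mathcal F$ to a set of at most $s$ points.

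An *environment* consists of $P\in\mathcal P$, a true grounding $g\in\mathcal F$, and a distribution $D_a$ on $g^{-1}(a)$ for each $a$ with $\pi(a)>0$. To generate an *example*, draw $(\mathbf z,y)\sim P$, draw $x_i\sim D_{z_i}$ independently, and reveal $(\mathbf x,y)$. An *annotated instance* is a pair $(x,z)$ with $z\sim\pi$ and $x\sim D_z$.

The learner outputs a possibly randomized predictor $f(\cdot|x)$, which is tested on a fresh annotated instance. The loss is either the *log loss* $-\ln f(z|x)$ or the *error* $1-f(z|x)$. Entropies are in nats.

### 2.2. Neural-symbolic and Abductive Learning

NeSy minimizes the training average of
$$-\ln\sum_{\mathbf z:\ \mathbf z,\mathrm{KB}\models y}\ \prod_if(z_i|x_i).$$
ABL replaces each predicted concept vector by a nearest vector that entails the label, and retrains on it.

Call $h\in\mathcal F$ *consistent* if its predictions entail every training label. A consistent hypothesis has zero NeSy loss. Abduction also leaves its predictions unchanged under any metric on concept vectors.

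## 3. Reasoning Shortcuts and Knowledge Base

### 3.1. Reasoning Shortcut Risk

Yang et al. (2024) subtract the training objective from the concept loss. We study the concept loss itself, which allows learners with different objectives to be compared.

**Definition 3.1 (Minimax risk).** With $N$ examples and $n$ annotated instances, all independent, let
$$R(N,n,M)=\sup_{\mathcal X,\mathcal F:\ \Pi_{\mathcal F}(mN)\le M}\ \ \inf_{\text{learner}}\ \ \sup_{\text{environment}}\ \mathbb E[\text{test loss}].$$

We fix the task and let $(\ln M)/N\to r$. This regime covers finite spaces whose description length is proportional to $N$. It also covers infinite spaces whose Natarajan dimension $d$ is proportional to $N$, since $\ln\Pi_{\mathcal F}(mN)\le d\ln(emNL^2/d)$ for $d\le mN$.

### 3.2. Complexity of the Knowledge Base

The complexity $D_{KB}$ is the expected number of concept vectors excluded by the label. Thus $C-D_{KB}$ is the expected number of remaining candidates. We need a quantity that also makes sense for imperfectly perceived concepts.

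**Definition 3.2 (Knowledge content).** Let $Q$ be a law of $(\mathbf U,Y)$ on $\mathcal U^m\times\mathcal Y$, with $\mathcal U$ finite. Let $\nu$ be the average of the laws of the $U_i$. Define
$$\Gamma(Q)=\mathrm{KL}(Q\,\|\,\nu^{\otimes m}\otimes Q_Y)=mH(\nu)-H(\mathbf U|Y).$$

By Jensen's inequality, $\Gamma(P)\ge mH(\pi)-\ln(C-D_{KB})$.

A *channel* $W$ maps each symbol to a distribution on a finite set $\mathcal U$. Draw $(\mathbf Z,Y)\sim P$ and then $U_i\sim W(\cdot|Z_i)$ independently. The *observable law* $Q_{P,W}$ is the law of $(\mathbf U,Y)$. The *instance law* of a single pair $(Z,U)$ is $\mu_{P,W}(a,u)=\pi(a)W(u|a)$.

**Definition 3.3 (Knowledge loss).** $\Delta(P,W)=\Gamma(P)-\Gamma(Q_{P,W})$.

By data processing, $\Delta\ge0$, and following $W$ by another channel cannot decrease it. Since $H(\mathbf U|\mathbf Z,Y)=mH(U|Z)$, the chain rule gives
$$\Delta(P,W)=mH(Z|U)-H(\mathbf Z|\mathbf U,Y).\tag{1}$$
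For i.i.d. concepts and $Y=\sigma(\mathbf Z)$, this equals $H(Y|\mathbf U)$.

Let $B(\mu)$ be the Bayes risk of predicting $Z$ from $U$ under $\mu$. It is $H(Z|U)$ for the log loss and $1-\sum_u\max_a\mu(a,u)$ for the error.

**Definition 3.4 (Shortcut function).** A *shortcut family of cost at most $r$* is a finite list of pairs $(P_j,W_j)$ with probability weights $w_j$, such that $P_j\in\mathcal P$, all pairs have the same observable law, and $\Delta(P_j,W_j)\le r$. Define
$$\Phi(r)=\sup_{\text{families of cost}\le r}B\Big(\sum_jw_j\,\mu_{P_j,W_j}\Big),\qquad \Psi(r)=\sup_{P\in\mathcal P,\ \Delta(P,W)\le r}B(\mu_{P,W}).$$

**Example 3.1.** Take two uniform bits and $y=z_1\oplus z_2$. The identity and negation channels have the same observable law and zero knowledge loss. Hence $\Phi(0)=1/2$ for the error. This is an ordinary reasoning shortcut.

**Example 3.2.** In the same task, erase each bit with probability $t$. The knowledge loss is $(2t-t^2)\ln2$ and the Bayes error is $t/2$. Such a channel models perception learned from limited data.

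## 4. Analysis of the Minimax Shortcut Risk

The functions $\Phi$ and $\Psi$ are nondecreasing. We write $\Phi(r-)$ and $\Phi(r+)$ for one-sided limits.

**Theorem 4.1 (Exact risk).** *Fix any $\mathcal P$ and either loss. Let $N\to\infty$ with $(\ln M)/N\to r\in(0,\infty)$.*

*(i). Without annotated instances,*
$$\Phi(r-)\le\liminf R(N,0,M)\le\limsup R(N,0,M)\le\Phi(r+).$$

*(ii). If $n\to\infty$ and $n=o(N)$, then*
$$\Psi(r-)\le\liminf R(N,n,M)\le\limsup R(N,n,M)\le\Psi(r+).$$

*In particular, the two risks converge to $\Phi(r)$ and $\Psi(r)$ for all but countably many $r$.*

The gap $\Phi-\Psi$ is exactly the harm that a few concept labels remove. Any slowly growing number of them removes all of it, and $o(N)$ labels achieve nothing more.

The optimal learner has three stages. It weights hypotheses by how well they distinguish real examples from examples with shuffled instances. It samples a bounded number of hypotheses and uses their joint output as a discrete feature. It then maps this feature to concepts, hedging over all interpretations compatible with held-out data.

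We now evaluate the formula. The case $m=1$ treats the whole concept vector as one symbol, as Yang et al. (2024) do. It makes no independence assumption within an input.

**Theorem 4.2 (Unstructured concepts).** *Let $m=1$, $\mathcal P=\{P\}$ and $Y=\sigma(Z)$. For the log loss,*
$$\Phi(r)=\Psi(r)=\min\{H(Z),\ H(Z|Y)+r\}\le\ln(C-D_{KB})+r.$$

When several instances share a perception model, the risk can tend to zero. Choose a position $I$ uniformly and call $(I,\mathbf Z_{-I},Y)$ the *context*. Let $c_a$ be its law given $Z_I=a$. For $S\subseteq\mathcal Z$, let $\mathrm{JS}(S)$ be the mutual information between a uniform $A\in S$ and a draw from $c_A$. Set
$$\kappa(P)=m\min_{|S|\ge2}\frac{\mathrm{JS}(S)}{1-1/|S|}.$$
Thus $\kappa(P)=0$ exactly when two symbols have the same context law. A *symmetry* is a permutation of $\mathcal Z$ that preserves $P$ when applied at every position.

**Theorem 4.3 (Learnability and its constant).** *Let $\mathcal P=\{P\}$ with $\pi$ strictly positive, and use the error.*

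*(i). If $\kappa(P)=0$ or $P$ has a nontrivial symmetry, then $\Phi(0)>0$.*

*(ii). Otherwise $\Phi(r)=(1+o(1))\,r/\kappa(P)$ as $r\to0$. The same expansion holds for $\Psi$ whenever $\kappa(P)>0$.*

*(iii). For i.i.d. concepts and $Y=\sigma(\mathbf Z)$, we have $\kappa(P)=2\lambda\ln2$, where*
$$\lambda=\min_{a\ne a'}\sum_{i=1}^m\Pr\big[\sigma(\mathbf Z^{i\to a})\ne\sigma(\mathbf Z^{i\to a'})\big]$$
*and $\mathbf Z^{i\to a}$ is $\mathbf Z$ with entry $i$ replaced by $a$.*

For a learnable task of type (iii), the optimal error is about $\log_2M/(2\lambda N)$. Supervised learning has $\lambda=1$, so at high accuracy one logical label is worth exactly $\lambda$ concept labels. The sum of $m$ digits has $\lambda=m$ and no nontrivial symmetry. To first order, observing the sum is as good as labeling every digit.

For Boolean concepts, the whole curve is explicit.

**Theorem 4.4 (Boolean knowledge bases).** *Let $\mathcal P=\{P\}$, with $\mathbf Z$ uniform on $\{\pm1\}^m$ and $Y=\sigma(\mathbf Z)$, and use the error. If $\sigma(-\mathbf z)=\sigma(\mathbf z)$ for all $\mathbf z$, then $\Phi\equiv1/2$. Otherwise,*
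$$\Phi(r)=\Psi(r)=\tfrac12\max\{t\in[0,1]:H_\sigma(t)\le r\},$$
*where $H_\sigma(t)=\sum_{I\subseteq[m]}(1-t)^{|I|}t^{m-|I|}H(Y|\mathbf Z_I)$. In that case $\Phi$ is continuous and*
$$\Phi(r)\le\frac r{2H(Y)}\le\frac{r}{2\ln\frac{C}{C-D_{KB}}}.\tag{2}$$
*Both inequalities are equalities if $\sigma$ outputs a fixed nonempty subset of the concepts and $r\le H(Y)$.*

Inequality (2) combines the three factors in a bound that vanishes with $(\ln M)/N$ and has the best possible constant. All proofs are in Appendix B.

## 5. Analysis of Consistency-Based Training

We next ask what fitting the knowledge base guarantees. Fix $P$ with $Y=\sigma(\mathbf Z)$. Let $R_{\rm con}(N,M)$ be the expected error of the worst consistent hypothesis, maximized over spaces with $|\mathcal F|\le M$ and environments with task law $P$. For a channel $W$ from $\mathcal Z$ to $\mathcal Z$, define
$$\mathcal L_{nesy}(W)=\mathbb E\Big[-\ln\sum_{\mathbf z':\sigma(\mathbf z')=Y}\prod_iW(z_i'|Z_i)\Big],$$
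$$\Theta(r)=\sup\Big\{1-\sum_a\pi(a)W(a|a):\ \mathcal L_{nesy}(W)\le r\Big\}.$$

**Theorem 5.1.** *If $(\ln M)/N\to r\in(0,\infty)$, then*
$$\Theta(r-)\le\liminf R_{\rm con}(N,M)\le\limsup R_{\rm con}(N,M)\le\Theta(r+).$$

The usual reasoning shortcuts are the nontrivial zeros of $\mathcal L_{nesy}$. With finite data, any confusion matrix with $\mathcal L_{nesy}<r$ can occur at zero training loss. The theorem concerns the solutions that NeSy and ABL accept. It does not say which one a given optimizer selects.

## 6. Related Work

**Neural-symbolic Learning.** Wang et al. (2023) study i.i.d. instances and Natarajan dimension $d$. They prove a sample bound $\tilde O(dL^{2m-2}/\epsilon^m)$ under an unambiguity condition, and $\tilde O(d/\epsilon)$ for small $\epsilon$ under a stronger one. He & Li (2025) characterize learnability by unique solvability of a constraint problem, assuming that the hypotheses already cluster the concepts correctly. Busa-Fekete et al. (2025) give nearly optimal bounds for label proportions. These bounds are non-asymptotic. Theorem 4.1 is asymptotic, but gives the exact risk and includes dependent concepts and unidentifiable tasks.

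**Abductive Learning.** Tao et al. (2024) give a rank condition sufficient for population-level recovery. Yang et al. (2024) bound the shortcut risk of ABL in terms of the error rate of its distance function.

**Reasoning Shortcuts.** Marconato et al. (2023), Takemura et al. (2026) and Xu (2026) analyze label-preserving concept maps and their symmetries. Marconato et al. (2024) use ensembles to hedge over shortcuts, an idea shared by the last stage of our learner.

**Information Theory.** Several of our tools are classical.

- $\Gamma$ is a variant of total correlation (Watanabe, 1960), and $\Psi$ is a bottleneck-type tradeoff (Witsenhausen & Wyner, 1975).
- The lower bound uses soft covering (Wyner, 1975; Han & Verdú, 1993).
- The upper bound uses the cumulative log-loss bound for Bayes mixtures (Haussler et al., 1994; Yang & Barron, 1999), and a score related to contrastive estimation (van den Oord et al., 2018).
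- Lemma B.3 is a multiclass form of erasure decomposition (Richardson & Urbanke, 2008).
- The proportional regime and the union bound in Theorem 5.1 follow Haussler et al. (1996).

## 7. Case Study

Both tasks below use the error and $\mathcal P=\{P\}$. In both, the identity is the only map $\mathcal Z\to\mathcal Z$ that preserves all labels, so they have no shortcut in the usual sense.

### 7.1. A Shortcut That Exists Only at Finite Sample Size

A symbol is a pair $(c,v)$. The flag $c\in\{0,1\}$ equals $1$ with probability $\epsilon\in(0,1/2)$, and $v$ is an independent uniform sign. Take two i.i.d. symbols and
$$y=(c_1,\ c_2,\ v_1v_2,\ c_1c_2v_1).$$
Only rare instances fix the meaning of the sign. Common instances inherit that meaning through $v_1v_2$.

**Theorem 7.1.** *Let $r_c=2\epsilon\ln2$. Then $\Phi(r)=\Psi(r)<\epsilon$ for $r<r_c$, while $\Phi(r)\ge1/2$ for $r\ge r_c$. For all $r$, $\Psi(r)\le r/(2\ln2)$.*

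The minimax error therefore jumps at $N\approx\log_2M/(2\epsilon)$. Just below this size, no learner beats $1/2$ in the worst case. A vanishing fraction of concept labels reduces that error to about $\epsilon$.

### 7.2. Consistency Can Be Exponentially Suboptimal

Take an even number $m$ of uniform bits. Let $y$ report their parity and their conjunction.

**Theorem 7.2.** *For this task, $\Phi(r)\le r/(2\ln2)$ for all $r$, whereas $\Theta(r-)\ge1-2^{-m}$ for $r\ge3m^22^{-m}$.*

As $M\to\infty$, the optimal learner reaches error $\epsilon$ with $\log_2M/(2\epsilon)$ examples. A consistent hypothesis can still be almost always wrong after $2^m\ln M/(3m^2)$ examples.

## 8. Conclusion

The knowledge base, the sample size and the size of the hypothesis space determine the limiting worst-case concept risk through one function, $\Phi$. Ordinary shortcuts appear at $r=0$. At positive $r$, imperfect perception can create further shortcuts, which a few concept labels remove. Natural next questions are the speed of convergence and whether efficient algorithms can attain $\Phi$ on structured hypothesis spaces.

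## A. Limitations

The true grounding must belong to $\mathcal F$. For $m>1$, instances must be independent given their concepts. The risk is a worst case over hypothesis spaces with a given growth bound, so a particular space may be easier. The task is fixed as $N\to\infty$, and the sample size needed to approach the limit may be very large. The learner enumerates the labelings of its sample and is not claimed to be efficient. The definition of $\Phi$ allows arbitrary finite alphabets, and we give no general algorithm to evaluate it.

## B. Theorem Proof

Distances between laws are in $\ell_1$. For $0<\eta\le1/2$, call a predictor *smooth* if all its probabilities are at least $\eta/L$. Either loss of a smooth predictor is at most $\ell_\eta=\ln(L/\eta)$. Replacing $f$ by the smooth predictor $(1-\eta)f+\eta/L$ increases either loss by at most $2\eta$.

### B.1. Proof of Theorem 4.1: the Lower Bounds

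Fix $0\le r'<r''<r$ and a shortcut family $(P_j,W_j,w_j)_{j\le J}$ of cost at most $r'$. For part (i), take $n=0$. For part (ii), take $J=1$. Write $\mu_j$ for the instance laws and $\bar\mu=\sum_jw_j\mu_j$. The $\mu_j$ share a $U$-marginal $\nu$. On its support, let $q_j(a|u)=\mu_j(a,u)/\nu(u)$.

**Construction.** Put $M'=\lfloor M/J\rfloor$. An input is
$$x=\big(u,\ (x^{j,s})_{j\le J,\,s\le M'}\big)\in\mathcal U\times\mathcal Z^{JM'}.$$
Let $\mathcal F$ consist of the at most $M$ maps $x\mapsto x^{j,s}$. Environment $(j,s)$ has task law $P_j$ and grounding $x\mapsto x^{j,s}$. Its distribution $D_a$ draws $u\sim W_j(\cdot|a)$, sets $x^{j,s}=a$, and draws every other $x^{j',s'}$ independently from $q_{j'}(\cdot|u)$.

The *record* consists of the $N$ examples and $n+1$ annotated instances, the last being the test pair. Its *skeleton* consists of all $u$-components, the $N$ labels and the $n+1$ annotated concepts. Let $\mathbb P_{j,s}$ be the law of the record. The law of the skeleton does not depend on $s$.

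Let $\mathbb Q_j$ have this same skeleton law. Given the skeleton, it draws *every* coordinate $x^{j',s'}$ of every instance independently from $q_{j'}(\cdot|u)$.

**Soft covering.** The density of $\mathbb P_{j,s}$ with respect to $\mathbb Q_j$ is
$$\Lambda_s=\prod_{\text{examples}}\frac{\Pr_{P_j,W_j}(\mathbf Z=\mathbf x^{j,s}\mid\mathbf u,y)}{\prod_iq_j(x_i^{j,s}|u_i)}\ \prod_{\text{annotated}}\frac{\mathbb I(x^{j,s}=z)}{q_j(z|u)}.$$
Under $\mathbb P_{j,s}$, the logarithms of the first $N$ factors are i.i.d. and bounded. By (1), their mean is $\Delta(P_j,W_j)\le r'$. The other factors contribute $O(n+1)=o(N)$ to $\ln\Lambda_s$. Hence $\mathbb P_{j,s}(\Lambda_s>e^{Nr''})\to0$.

Under $\mathbb Q_j$ and given the skeleton, the $\Lambda_s$ are i.i.d. with mean one. The truncated variables $\Lambda_s\mathbb I(\Lambda_s\le e^{Nr''})$ have conditional variance at most $e^{Nr''}$. Therefore
$$\Big\|\frac1{M'}\sum_s\mathbb P_{j,s}-\mathbb Q_j\Big\|
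=\mathbb E_{\mathbb Q_j}\Big|\frac1{M'}\sum_s\Lambda_s-1\Big|
\le\sqrt{\frac{e^{Nr''}}{M'}}+2\,\mathbb P_{j,1}(\Lambda_1>e^{Nr''})\to0.$$

**Risk.** Under $\sum_jw_j\mathbb Q_j$, the test concept has conditional law $\bar\mu(\cdot|u_{\rm test})$ given everything the learner sees. For $J=1$, this is immediate. For $n=0$, it holds because the law of the examples does not depend on $j$, and the test coordinates are independent of $j$ and of the test concept given $u_{\rm test}$.

Every learner thus has risk at least $B(\bar\mu)$ under this mixture. Smooth its output and use the last display. Its average risk over environments $(j,s)$, with weights $w_j/M'$, is at least $B(\bar\mu)-2\eta-o(1)$, uniformly over learners. Let $\eta\to0$, take the supremum over families, and let $r'\uparrow r$. ∎

### B.2. Proof of Theorem 4.1: the Upper Bounds

A *batch* consists of $b$ examples. A *shuffle* permutes its $mb$ instance positions and leaves the labels in place. The first lemma gives a score that depends on neither $P$ nor the $D_a$.

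**Lemma B.1.** *There is a strictly positive function $s$ on $\mathcal Z^{b\times m}\times\mathcal Y^b$ whose average over all shuffles of any argument is one, and such that every $P$ satisfies*
$$\mathbb E_{P^{\otimes b}}\ln s\ge b\,\Gamma(P)-c_b,\qquad c_b=C|\mathcal Y|\ln(b+1)+L\ln(mb+1)+mL.$$

*Proof.* The type of a sequence is its empirical law. Let $\xi$ choose a type of $b$ elements of $\mathcal Z^m\times\mathcal Y$ uniformly, and then a uniform sequence of that type. It is strictly positive, and $\xi\ge(b+1)^{-C|\mathcal Y|}P^{\otimes b}$ for every $P$. Let $\bar\xi$ be its average over shuffles and set $s=\xi/\bar\xi$. The shuffle average of $s$ is one.

Let $\hat\pi$ be the empirical law of the $mb$ concepts in a batch. They have at least $(mb+1)^{-L}e^{mbH(\hat\pi)}$ distinct rearrangements (Cover & Thomas, 2006, Section 11.1). Thus
$$\bar\xi\le\xi_Y\cdot(mb+1)^Le^{-mbH(\hat\pi)},$$
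where $\xi_Y$ is the label marginal of $\xi$. Gibbs' inequality gives $\mathbb E\ln\xi_Y\le-bH(Y)$.

Each $\hat\pi(a)$ is an average of $b$ independent $[0,1]$-valued variables with mean $\pi(a)$. Consequently,
$$H(\pi)-\mathbb EH(\hat\pi)=\mathbb E\,\mathrm{KL}(\hat\pi\|\pi)\le\sum_{a:\pi(a)>0}\frac{\operatorname{Var}\hat\pi(a)}{\pi(a)}\le\frac Lb.$$
Together these give $\mathbb E\ln s\ge-bH(\mathbf Z,Y)+bH(Y)+mbH(\pi)-c_b=b\Gamma(P)-c_b$. ∎

**Lemma B.2.** *Fix a finite $\mathcal U$, $r'$ and $\eta$. There is $\delta>0$ with the following property. For every law $\hat Q$ on $\mathcal U^m\times\mathcal Y$, some smooth predictor on $\mathcal U$ has risk at most $\Phi(r')+3\eta$ under every $\mu_{P,W}$ with*
$$P\in\mathcal P,\qquad\Delta(P,W)\le r',\qquad\|Q_{P,W}-\hat Q\|\le\delta.$$

*Proof.* The pairs $(P,W)$ satisfying the first two conditions form a compact set $\mathcal K$. Fix an observable law $Q$ arising from $\mathcal K$. The instance laws of the pairs in $\mathcal K$ with observable law $Q$ have a compact convex hull. Each element of the hull comes from a shortcut family, so its Bayes risk is at most $\Phi(r')$.

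Risk is linear in the instance law, and continuous and convex on smooth predictors. The minimax theorem gives one smooth $f_Q$ with risk at most $\Phi(r')+2\eta$ on the whole hull. By compactness, there is $\delta_Q>0$ such that its risk is at most $\Phi(r')+3\eta$ for all pairs in $\mathcal K$ with $\|Q_{P,W}-Q\|\le\delta_Q$.

Cover the observable laws of $\mathcal K$ by finitely many open balls with centers $Q$ and radii $\delta_Q/3$. Let $\delta$ be the smallest radius. If some pair in $\mathcal K$ has observable law within $\delta$ of $\hat Q$, take a ball containing that law. All such pairs then have observable laws within $\delta_Q$ of its center, so $f_Q$ works. If there is no such pair, any smooth predictor works. ∎

**The learner.** Fix $r'>r$ and $\eta$. The constants $b,k,\delta$ are chosen in Step 3. Let $n_0=\lfloor\sqrt N\rfloor$ in part (i) and $n_0=\min\{n,\lfloor\sqrt N\rfloor\}$ in part (ii). Put $T=\lfloor N/b\rfloor-3n_0$. Form:

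- $T$ training batches $\beta_1,\dots,\beta_T$ and $n_0$ validation batches;
- $n_0$ *reserve* instances, namely the test instance and one uniformly chosen instance from each of $n_0-1$ unused examples;
- in part (ii), $n_0$ annotated instances.

The *pool* is the set of all these instances. It has at most $mN$ elements. Hence the set $\mathcal H$ of restrictions of $\mathcal F$ to the pool has at most $M$ elements, and it contains the restriction of $g$.

For a batch $\beta$, let $s_h(\beta)$ be $s$ evaluated on the concepts predicted by $h$ and the observed labels. Define distributions on $\mathcal H$ by
$$\rho_t(h)\propto\prod_{t'<t}s_h(\beta_{t'}).$$
Draw $t_1,\dots,t_k$ independently and uniformly from $[T]$. For each $j$, draw $h_{j,1},\dots,h_{j,k}$ independently from $\rho_{t_j}$. On the pool, define the feature
$$\phi(x)=(h_{j,l}(x))_{j,l}\in\mathcal U=\mathcal Z^{k\times k}.$$

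In part (i), obtain $f$ from Lemma B.2, where $\hat Q$ is the empirical law of $(\phi(\mathbf x),y)$ on the validation examples. In part (ii), let $f$ be a smooth predictor on $\mathcal U$ that minimizes the loss on the annotated instances. Break ties by a fixed rule. Output $f(\cdot|\phi(x_{\rm test}))$.

All estimates below are uniform over $\mathcal F$ and the environment. Constants in $O_b(\cdot)$ depend only on $b,m,L,|\mathcal Y|$. Note that $|\ln s|=O_b(1)$.

**Step 1: the feature has a high validation score.** Let $F_t(\beta)=\ln\sum_h\rho_t(h)s_h(\beta)$. Telescoping gives
$$\sum_{t\le T}F_t(\beta_t)=\ln\Big(\frac1{|\mathcal H|}\sum_h\prod_{t\le T}s_h(\beta_t)\Big)\ge\sum_{t\le T}\ln s_g(\beta_t)-\ln M.\tag{3}$$
The variables $\ln s_g(\beta_t)$ are i.i.d. and bounded, with mean at least $b\Gamma(P)-c_b$.

Let $\mathcal G_t$ be generated by $\beta_1,\dots,\beta_{t-1}$, the multiset of all remaining training and validation batches, and the reserve and annotated instances. These $\sigma$-fields increase with $t$, and $F_t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the remaining batches are in uniformly random order. Thus $A_t=\mathbb E[F_t(\beta_t)|\mathcal G_t]$ is the mean of $F_t$ over those batches.

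Write $V(F)$ for the average of $F$ over the validation batches. Orthogonality of martingale differences and the variance bound for sampling without replacement give, respectively,
$$\mathbb E\Big|\frac1T\sum_t\big(F_t(\beta_t)-A_t\big)\Big|=O_b(T^{-1/2}),\qquad\mathbb E|V(F_t)-A_t|=O_b(n_0^{-1/2}).$$

Now put
$$G(\beta)=\frac1k\sum_{j=1}^k\ln\Big(\frac1k\sum_{l=1}^ks_{h_{j,l}}(\beta)\Big).$$
This is a fixed function of the features and labels of $\beta$. Given the data, each of its two averages is an average of $k$ independent bounded draws. The logarithm is Lipschitz between $\min s$ and $\max s$. Hence $\mathbb E|V(G)-\frac1T\sum_tV(F_t)|=O_b(k^{-1/2})$. Combining these estimates with (3),
$$V(G)\ge b\Gamma(P)-c_b-\frac{\ln M}T-\zeta,\tag{4}$$
where $\zeta\ge0$ and $\mathbb E\zeta=O_b(T^{-1/2}+n_0^{-1/2}+k^{-1/2})$.

**Step 2: on held-out data, the feature acts as a channel.** Call the validation, reserve and annotated instances *held out*. Let $W(\cdot|a)$ be the empirical law of $\phi$ on the held-out instances with concept $a$, chosen arbitrarily if there are none. We claim that, for fixed $b,k,\delta$, the following event $\mathcal E$ has probability tending to one:

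- the empirical law of features and labels over the validation batches is within $\delta$ of $Q_{P,W}^{\otimes b}$;
- the empirical law of $(g(x),\phi(x))$ is within $\delta$ of $\mu_{P,W}$ on the reserve, and also on the annotated instances in part (ii).

Condition on the training batches, all held-out concepts and labels, the multiset of held-out instances of each concept, and $\phi$. This fixes $W$. The construction of $\phi$ uses held-out data only through the pool. The held-out instances are therefore still uniformly arranged among the positions with the same concept.

It follows that their features have the law of independent draws from $W$, conditioned on having empirical conditional law exactly $W$. There are at most $(mb+2)n_0$ draws. By the type-class bound used in Lemma B.1, the conditioning event has probability at least $((mb+2)n_0+1)^{-L|\mathcal U|}$.

For independent draws, Hoeffding's inequality shows that each empirical law in $\mathcal E$ is within $\delta/2$ of its mean, except with probability $e^{-\Omega(n_0)}$. The conditioning multiplies this probability by only a polynomial in $n_0$. Each mean is the image under $W$ of the corresponding empirical law of concepts and labels. With probability tending to one, those laws are within $\delta/2$ of $P^{\otimes b}$ or $\pi$. Channels contract $\ell_1$ distance, which proves the claim.

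**Step 3: this channel has small knowledge loss.** Write $Q=Q_{P,W}$ and let $\nu$ be its average feature marginal. Each inner average in $G$, as a function of features and labels, has shuffle average one. The law $\nu^{\otimes mb}\otimes Q_Y^{\otimes b}$ is invariant under shuffles. So each inner average is a probability density with respect to this law. Nonnegativity of relative entropy gives
$$\mathbb E_{Q^{\otimes b}}G\le\mathrm{KL}\big(Q^{\otimes b}\,\|\,\nu^{\otimes mb}\otimes Q_Y^{\otimes b}\big)=b\Gamma(Q).$$
On $\mathcal E$, therefore, $V(G)\le b\Gamma(Q)+O_b(\delta)$. With (4), this yields
$$\Delta(P,W)\le\frac{\ln M}{bT}+\frac{c_b}b+\zeta+O_b(\delta).$$

Put $\gamma=(r'-r)/4$. First choose $b$ with $c_b/b\le\gamma$. Next choose $k$ so that Markov's inequality gives $\Pr(\zeta>\gamma)\le\eta/\ell_\eta+o(1)$. Finally choose $\delta$ small enough for Lemma B.2, for $O_b(\delta)\le\gamma$, and for $3\delta\ell_\eta\le\eta$. Since $(\ln M)/(bT)\to r$, both $\mathcal E$ and $\Delta(P,W)\le r'$ hold with probability at least $1-\eta/\ell_\eta-o(1)$.

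**Step 4: the test loss.** The reserve instances, together with their concepts, are i.i.d. The construction of $f$ and $\phi$ is symmetric in them. So the expected test loss equals the expected average loss on the reserve.

Consider the event from Step 3. In part (i), $\|\hat Q-Q\|\le\delta$, so Lemma B.2 bounds the reserve loss by $\Phi(r')+3\eta+\delta\ell_\eta$. In part (ii), empirical minimization bounds it by
$$B(\mu_{P,W})+2\eta+3\delta\ell_\eta\le\Psi(r')+3\eta.$$
Off the event, the loss is at most $\ell_\eta$. The expected loss is thus at most $\Phi(r')+5\eta+o(1)$ in part (i), and $\Psi(r')+5\eta+o(1)$ in part (ii). Let $\eta\to0$ and $r'\downarrow r$. ∎

### B.3. Proof of Theorem 4.2

For $m=1$, the observable law is linear in $W$. Averaging the channels of a shortcut family preserves that law, and hence preserves $\Delta$. So $\Phi=\Psi$.

We have $\Delta=H(Y|U)$ and
$$H(Z|U)=H(Y|U)+H(Z|Y,U)\le\Delta+H(Z|Y).$$
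Also $H(Z|U)\le H(Z)$. Conversely, let $U$ be $Y$ erased with probability $t\in[0,1]$. Then $\Delta=tH(Y)$ and $H(Z|U)=H(Z|Y)+tH(Y)$, which attains the stated minimum. Jensen's inequality gives $H(Z|Y)\le\ln(C-D_{KB})$. ∎

### B.4. Proof of Theorem 4.3

A *list channel* outputs a nonempty set $S\subseteq\mathcal Z$, given which $Z$ is uniform on $S$ under the instance law. If $S$ has probability $\theta(S)$, the Bayes error is $e=\sum_S\theta(S)(1-1/|S|)$.

**Lemma B.3.** *For every channel, there is a list channel with the same Bayes error and no larger knowledge loss.*

*Proof.* Decompose each function $a\mapsto\mu(a,u)$ over its nested upper level sets:
$$\mu(a,u)=\sum_{S\ni a}\frac{\theta(u,S)}{|S|},\qquad\theta(u,S)\ge0.$$
Then $\max_a\mu(a,u)=\sum_S\theta(u,S)/|S|$. So the list channel with $\theta(S)=\sum_u\theta(u,S)$ has the same Bayes error. Following it by the channel $\theta(u,S)/\theta(S)$ recovers the original channel. Data processing finishes the proof. ∎

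**Lemma B.4.** *For a list channel with Bayes error $e$, let $\mathcal J=\sum_S\theta(S)\mathrm{JS}(S)$. Then*
$$\max\big\{\mathcal J,\ m\mathcal J-m^2(2e/\pi_{\min})^2\ln L\big\}\le\Delta\le m\mathcal J.$$

*Proof.* Put $H_i=H(Z_i|U_i,\mathbf Z_{-i},Y)=H(Z_i|\mathbf U,\mathbf Z_{-i},Y)$. The quantity $\mathcal J$ is the mutual information between a concept and its context, given its list. Hence
$$m\mathcal J=mH(Z|U)-\sum_iH_i.$$
The chain rule gives $H(\mathbf Z|\mathbf U,Y)\ge\sum_iH_i$. By (1), $\Delta\le m\mathcal J$.

Let $q(\cdot|S)$ be uniform on $S$. By (1), $\Delta$ is the expected relative entropy of the conditional law of $\mathbf Z$ given $(\mathbf U,Y)$ with respect to $\prod_iq(\cdot|U_i)$. Expand it by the chain rule with coordinate $i$ last, and keep only that term. This gives $\Delta\ge\mathbb E[-\ln q(Z_i|U_i)]-H_i$. Averaging over $i$ gives $\Delta\ge\mathcal J$.

Finally, $H(\mathbf Z|\mathbf U,Y)\le\sum_iH(Z_i|\mathbf U,Y)$. If $U_i$ is a singleton, the posterior of $Z_i$ has no entropy. If all other lists are singletons, that posterior equals the one given $(U_i,\mathbf Z_{-i},Y)$. Given $\mathbf Z$, the lists are independent, and each is a non-singleton with probability at most $2e/\pi_{\min}$. Therefore $H(Z_i|\mathbf U,Y)\le H_i+m(2e/\pi_{\min})^2\ln L$, which gives the remaining bound. ∎

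**Part (i).** Suppose $\mathrm{JS}(S)=0$ for some $|S|\ge2$. Put a small mass on $S$ and the remaining mass on singletons. This list channel has positive error and, by Lemma B.4, zero knowledge loss. Suppose instead that $\alpha$ is a nontrivial symmetry. Then the identity and $\alpha$, with equal weights, form a shortcut family of cost zero and positive Bayes error.

**Part (ii) for $\Psi$.** Write $\kappa=\kappa(P)>0$. Every list channel has $m\mathcal J\ge\kappa e$. The two lemmas first give
$$\Psi(r)\le mr/\kappa\qquad\text{for all }r,\tag{5}$$
and then $\kappa\Psi(r)\le r+O(r^2)$. For small $r$, take a list channel with $e=r/\kappa$ that uses only singletons and a set attaining $\kappa$. It has $\Delta\le m\mathcal J=r$. Thus $\Psi(r)=r/\kappa+O(r^2)$.

**Part (ii) for $\Phi$.** Take a shortcut family $(W_j,w_j)$ of small cost $r$, with observable law $Q$ and average feature marginal $\nu$. Put $\tau=r\ln(1/r)$. All constants below depend only on $P$.

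Let $\chi:\mathcal U\to\mathcal Z$ be a Bayes decoder for $W_1$. By (5), its error under $W_1$ is $O(r)$. Let $V_j$ be $W_j$ followed by $\chi$. The $V_j$ share one observable law, which is within $O(r)$ of $P$. They therefore share one knowledge loss. By (1) and Fano's inequality for $V_1$, that loss is $O(\tau)$.

By (5), each $V_j$ has Bayes error $O(\tau)$. For small $r$, its Bayes decoder $\mathcal Z\to\mathcal Z$ is onto, because missing a symbol costs at least $\pi_{\min}$. So $V_j$ is within $O(\tau)$ of a permutation, and that permutation moves $P$ by $O(\tau)$. There are finitely many permutations, so for small $r$ it is a symmetry, and hence the identity. Thus $\chi$ has error $O(\tau)$ under every $W_j$.

Every instance law in the family is now within $O(\tau)$ of the law of $(\chi(U),U)$ with $U\sim\nu$. Hence every row of $W_j$ is within $O(\tau)$ of the corresponding row of $\bar W=\sum_jw_jW_j$. Expand $W_j^{\otimes m}$ around $\bar W$ and average over $j$. The linear terms cancel, leaving
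$$\|Q-Q_{P,\bar W}\|=O(\tau^2).$$

We have $P\le\pi_{\min}^{-m}\,\pi^{\otimes m}\otimes P_Y$. Both observable laws therefore have densities at most $\pi_{\min}^{-m}$ with respect to $\nu^{\otimes m}\otimes P_Y$. For such a density $p$, the knowledge content is the integral of $p\ln p$. On $[0,\pi_{\min}^{-m}]$,
$$|p\ln p-p'\ln p'|\le O(\ln(1/\tau))\,\big(\tau^2+|p-p'|\big).$$
Thus $\Delta(P,\bar W)\le r+O(\tau^2\ln(1/\tau))=r+o(r)$, uniformly over families. The mixed instance law of the family is $\mu_{P,\bar W}$. Consequently $\Psi(r)\le\Phi(r)\le\Psi(r+o(r))$.

**Part (iii).** Every probability vector $p$ satisfies $H(p)\ge2\ln2\,(1-\sum_yp_y^2)$ (Harremoës & Topsøe, 2001). For $A$ uniform on $S$ and independent of $\mathbf Z$, this gives
$$m\,\mathrm{JS}(S)=\sum_iH\big(\sigma(\mathbf Z^{i\to A})\mid\mathbf Z_{-i}\big)\ge2\lambda\ln2\,(1-1/|S|).$$
Equality holds for a pair $S$ attaining $\lambda$. ∎

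### B.5. Proof of Theorem 4.4

If $\sigma$ is invariant under negation, the identity and negation channels give $\Phi\equiv1/2$. Assume that it is not.

For a channel $W$, put $v(u)=\mathbb E[Z|U=u]$. The $U_i$ are i.i.d. and $\mathbb Ev(U)=0$. Let $\hat\sigma_y(I)$ be the Fourier coefficients of $\mathbb I(\sigma=y)$. Then
$$Q(y|\mathbf u)=\sum_{I\subseteq[m]}\hat\sigma_y(I)\prod_{i\in I}v(u_i).$$
Averaging over coordinates and applying inclusion–exclusion recovers each summand from $Q$. Some $\hat\sigma_y(I)$ with $|I|$ odd is nonzero. Setting all $u_i=u$ in that summand recovers $v(u)^{|I|}$, and hence $v(u)$. So $Q$ determines the instance law, and $\Phi=\Psi$.

For a uniform bit, list channels are erasure channels. Erasure probability $t$ gives error $t/2$ and knowledge loss $H_\sigma(t)$. Lemma B.3 now gives the formula. The polynomial $H_\sigma$ is nondecreasing and nonconstant on $[0,1]$, so it is strictly increasing and $\Phi$ is continuous.

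Independence of the concepts implies, for every set $A\subseteq[m]$,
$$I(Y;\mathbf Z_A)\le\sum_{i\in A}I(Y;Z_i|\mathbf Z_{<i}).$$
The sum over all $i$ equals $H(Y)$. Averaging over the set of unerased positions gives $H_\sigma(t)\ge tH(Y)$. Also,
$$H(Y)=\mathbb E\ln\frac C{|\sigma^{-1}(Y)|}\ge\ln\frac C{C-D_{KB}}.$$
This proves (2). If $\sigma$ outputs $j$ fixed concepts, then $H_\sigma(t)=tj\ln2$ and $C/(C-D_{KB})=2^j$, which gives equality. ∎

### B.6. Proof of Theorem 5.1

For $h\in\mathcal F$, let $W_h(a'|a)=D_a(h=a')$. Let $\ell_h(\mathbf z)\in[0,\infty]$ be the expression inside the expectation defining $\mathcal L_{nesy}(W_h)$. Let $N_{\mathbf z}$ count the training examples with concept vector $\mathbf z$. Given these vectors, $h$ is consistent with probability
$$\exp\Big(-\sum_{\mathbf z:N_{\mathbf z}>0}N_{\mathbf z}\,\ell_h(\mathbf z)\Big).$$

For the upper bound, fix $r'>r$ and $\delta>0$ with $(1-\delta)r'>r$. With probability tending to one, $N_{\mathbf z}\ge(1-\delta)NP(\mathbf z)$ for all $\mathbf z$. In that case, the probability that some $h$ with $\mathcal L_{nesy}(W_h)>r'$ is consistent is at most $Me^{-(1-\delta)Nr'}\to0$.

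For the lower bound, fix $W$ with $\mathcal L_{nesy}(W)<r$. Let $\mathcal X=\mathcal Z^M$ and let $\mathcal F$ be the coordinate maps. The first coordinate is the true concept $a$, and the others are independent draws from $W(\cdot|a)$. Given the training concepts, the other $M-1$ hypotheses are consistent independently. By the law of large numbers, each is consistent with conditional probability $e^{-N(\mathcal L_{nesy}(W)+o(1))}$, where $o(1)$ tends to zero in probability. So one of them is consistent with probability tending to one, and its confusion matrix is $W$. ∎

### B.7. Proof of Theorem 7.1

Changing either symbol always changes the label, so $\lambda=2$. Theorem 4.3(iii) and (5) give $\Psi(r)\le r/(2\ln2)$.

The posterior of a symbol is determined by
$$p(u)=\mathbb E[c|u],\qquad s_1(u)=\mathbb E[cv|u],\qquad s_0(u)=\mathbb E[(1-c)v|u].$$
The observable law determines $p$. It also determines
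$$\mathbb E[c_1c_2v_1|U_1=u]=\epsilon s_1(u),\qquad\mathbb E[(1-c_1)c_2v_1v_2|\mathbf U=(u,u')]=s_0(u)s_1(u').$$
So it determines the instance law unless $s_1\equiv0$.

If $s_1\equiv0$, then given $(\mathbf U,c_1,c_2)$, each rare sign is uniform and independent of the other sign. Hence
$$\Delta\ge H(Y|\mathbf U,c_1,c_2)\ge2\epsilon(1-\epsilon)\ln2+2\epsilon^2\ln2=r_c.$$
Thus $\Phi(r)=\Psi(r)<\epsilon$ for $r<r_c$.

Now consider two channels that output $*$ when $c=1$. When $c=0$, the first outputs $v$ and the second outputs $-v$. Under both, the label is $(0,0,U_1U_2,0)$ if neither output is $*$. If exactly one is $*$, then $v_1v_2$ is uniform. If both are $*$, then $(v_1v_2,v_1)$ is uniform. The two channels therefore have the same observable law, with knowledge loss $r_c$. Under their equal mixture, $v$ is independent of $U$. Hence $\Phi(r_c)\ge1/2$. ∎

### B.8. Proof of Theorem 7.2

The conjunction is not invariant under negation, and the parity gives $H(Y)\ge\ln2$. So (2) gives the first claim.

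Let $W$ flip a bit with probability $1-2^{-m}$. Since $m$ is even, flipping all bits preserves the label unless $\mathbf z$ is one of the two constant vectors. For those two vectors, flipping no bit preserves it. Therefore
$$\mathcal L_{nesy}(W)\le-m\ln(1-2^{-m})+2^{1-m}m^2\ln2\le2^{-m}(2m+2m^2\ln2)<3m^22^{-m}.$$
The error of $W$ is $1-2^{-m}$, which proves the second claim. ∎
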